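\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\cU}{\mathcal U}

\title{Universal Random Features in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature map multiplies its input by an $m\times d$ matrix with independent rows, at a cost of $O(md)$. Mahabadi, Silwal and Wagner recently showed that for radial kernels, a structured matrix achieves near-linear time together with near-subgaussian concentration. Their argument needs a rotation-invariant weight distribution and a statistic that depends on a single linear projection of the weights. We remove both requirements. For Gaussian, Rademacher, Laplace, Cauchy and all other symmetric stable weights, we construct a random matrix that can be applied in time $\widetilde O(d+m)$ and whose rows obey Hoeffding's inequality, with the exponent of independent sampling, for \emph{every} bounded function on $\R^d$. This gives near-linear time random features with subgaussian concentration for the $\ell_1$ Laplacian kernel, for its $\ell_p$ analogues and their scale mixtures, and for every bounded activation function. It also gives a near-linear time bootstrap. The proof combines a dimension-free moment inequality for masked sliding windows over a compact group with the Brascamp-Lieb inequality for permutations.
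\end{abstract}

\section{Introduction}
Many randomized algorithms follow one template. They draw independent vectors $w_1,\ldots,w_m$ from a distribution $\mu$ on $\R^d$, take inner products of these vectors with the data, and average a bounded function of the results. In random Fourier features (RFF) \cite{RR07}, $\mu$ is the spectral measure of a kernel and the function is $\cos(w^T(x-y))$. Binary embeddings, stable sketches \cite{Ind06} and the bootstrap \cite{Efr79} fit the same template. One inequality analyzes all of them: for every $f:\R^d\to[-1,1]$,
\begin{equation}\label{eq:hoeffding}
 \Pr\left[\left|\frac1m\sum_{i=1}^mf(w_i)-\E_\mu f\right|\ge t\right]\le2\exp(-mt^2/2).
\end{equation}
They also share one cost, namely $O(md)$ time to multiply a vector by the matrix with rows $w_i$.

Structured random features replace this matrix with one that can be applied in time $\widetilde O(d+m)$ \cite{LSS13,YSC16,CS16,CN22,Wag26}. The rows then become dependent, so \eqref{eq:hoeffding} is lost and concentration has to be proved anew for each choice of $f$. For the Gaussian kernel and other radial kernels, a nearly subgaussian bound was obtained only recently, by Mahabadi, Silwal and Wagner \cite{MSW26}.

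That result leaves two restrictions in place. The first is rotation invariance. Hadamard transforms imitate random rotations, and rotations are of no use when $\mu$ is not rotation-invariant. Of the three kernels with which RFF was introduced (Gaussian, Laplacian and Cauchy), only the first is radial. The Laplacian kernel $\exp(-\norm{x-y}_1)$ calls for independent Cauchy weights, and to our knowledge no near-linear time feature map with subgaussian concentration was known for it. The second restriction is on the test function, which may depend on $w$ only through one projection $w^Tz$. This leads to a broader question: can a fast matrix satisfy \eqref{eq:hoeffding} itself, for every $f$?

\paragraph{Our results.}
We show that it can, up to a negligible additive term and a change of the leading constant from $2$ to $3$. This holds for Gaussian weights, and also for Rademacher, Laplace, stable and multinomial weights. The test function is arbitrary. It may be discontinuous and it may depend on all $d$ coordinates. Thus any algorithm that uses these weights and is analyzed through \eqref{eq:hoeffding} and a union bound over polynomially many functions can use a fast matrix instead, with no new analysis. Table~\ref{tbl:main} compares this with earlier work.

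\paragraph{Kernel density estimation (KDE) and the bootstrap.}
Two consequences are worked out at the end of the paper. For the Laplacian kernel and its $\ell_p$ relatives, we get KDE with additive error $\varepsilon$ and query time $\widetilde O(d+1/\varepsilon^2)$, from a single inner product of feature vectors (Section~\ref{sec:kde}). For an arbitrary function of a mean of $d$ data points, we estimate the bootstrap distribution to accuracy $\varepsilon$ in time $\widetilde O(d+1/\varepsilon^2)$ per coordinate of the data, where resampling takes $O(d/\varepsilon^2)$ (Section~\ref{sec:bootstrap}).

\paragraph{Model.}
We count operations on real numbers. Arithmetic, elementary functions, and sampling scalar uniform, Gaussian and Poisson variables have unit cost. All functions are assumed measurable. For $0<p\le2$, the \emph{$p$-stable law} is the law with characteristic function $\exp(-|z|^p)$. We regard $p$ as fixed, and hidden constants may depend on it.

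\subsection{Formal statement of results}

\begin{table}[t]
\caption{Concentration of an average over the rows of a random matrix. The last column is the time to apply the matrix to a vector when the error is $\varepsilon$, omitting factors of $\log^{O(1)}(1/\delta)$ for failure probability $\delta$. $\Delta$ bounds $\norm{z}_2$.}
\label{tbl:main}
\begin{center}\small
\begin{tabular}{llll}
\toprule
\textsc{Reference}&\textsc{Weights}&\textsc{Test functions}&\textsc{Time}\\
\midrule
Independent rows \cite{RR07}&any&all bounded&$O(d/\varepsilon^2)$\\
Fastfood \cite{LSS13}&Gaussian&$\cos(w^Tz)$&$\widetilde O(d+\Delta^2/\varepsilon^2)$\\
Fastfood \cite{MSW26}&rotation-invariant&$\cos(w^Tz)$&$\widetilde O(d+1/\varepsilon^2)$\\
\midrule
Theorem~\ref{thm:main}&Gaussian, $\pm1$, Laplace,&all bounded&$\widetilde O(d+1/\varepsilon^2)$\\
&$p$-stable, multinomial&&\\
\bottomrule
\end{tabular}
\end{center}
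\end{table}

The \emph{multinomial law} on $\R^d$ is the law of the sum of $d$ independent, uniformly random standard basis vectors.

\begin{theorem}\label{thm:main}
Let $d,m\ge1$ and $0<\eta<1/2$. Let $\mu$ be either the multinomial law, or the law of $d$ iid coordinates that are Rademacher, Gaussian, Laplace or $p$-stable. There is a random matrix $W\in\R^{m\times d}$, with rows $w_1,\ldots,w_m$, that has the following properties.
\begin{enumerate}
\item[(i)] An implicit representation of $W$ can be sampled, and multiplied by any vector, in time $O((d+m)\log^{O(1)}(dm/\eta))$.
\item[(ii)] The law of each row is within total variation distance $\eta$ of $\mu$.
\item[(iii)] For every $f:\R^d\to[-1,1]$ and $t>0$,
\begin{equation}\label{eq:main}
 \Pr\left[\left|\frac1m\sum_{i=1}^mf(w_i)-\E_\mu f\right|\ge t\right]\le\eta+3\exp(-mt^2/2).
\end{equation}
The same bound holds for averages of $f(w_i,\xi_i)\in[-1,1]$, where $\xi_1,\ldots,\xi_m$ are iid and independent of $W$.
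\end{enumerate}
\end{theorem}

We call $\kk$ an \emph{$\ell_p$-radial kernel}, for $0<p\le2$, if there is a random variable $R\ge0$ such that
\begin{equation}\label{eq:lpradial}
 \kk(x,y)=\E_R\exp\left(-R^p\norm{x-y}_p^p\right).
\end{equation}
For $1\le p\le2$, these are exactly the continuous normalized functions of the $\ell_p$ distance that are positive definite in every dimension \cite{BDK66}. The Laplacian kernel is the case $p=1$, $R=1$. By the \emph{Cauchy kernel} we mean $\prod_j(1+(x_j-y_j)^2)^{-1}$.

\begin{theorem}\label{thm:kernels}
Let $\kk$ be an $\ell_p$-radial kernel or the Cauchy kernel. For $d,m,\eta$ as above, there is a randomized map $F:\R^d\to\R^{2m}$, computable in time $O((d+m)\log^{O(1)}(dm/\eta))$, such that for all $x,y\in\R^d$ and $t>0$,
\[
 \left|\E[F(x)^TF(y)]-\kk(x,y)\right|\le2\eta
 \quad\text{and}\quad
 \Pr\left[|F(x)^TF(y)-\kk(x,y)|\ge t\right]\le\eta+3e^{-mt^2/2}.
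\]
Sampling $F$ takes the same time, plus the time for $m$ draws of $R$.
\end{theorem}

The output dimension needed for error $\varepsilon$ and failure probability $\delta$ is $O(\varepsilon^{-2}\log(1/\delta))$, as for independent features. Both theorems rest on the following inequality. We write $\norm{X}_r=(\E|X|^r)^{1/r}$ for a random variable $X$.

\begin{theorem}[masked sliding windows]\label{thm:window}
Let $\Gamma$ be a compact metrizable group. Let $c_1,\ldots,c_n$ and $g_2,\ldots,g_{M+n}$ be independent Haar-distributed elements of $\Gamma$, and put
\[
 \gamma_t=(c_1g_{t+1},\;c_2g_{t+2},\;\ldots,\;c_ng_{t+n})\in\Gamma^n,\qquad t=1,\ldots,M.
\]
Then for all bounded $F_1,\ldots,F_M:\Gamma^n\to\R$ with Haar mean zero, and all $r\ge2$,
\[
 \left\|\sum_{t=1}^MF_t(\gamma_t)\right\|_r\le r^3\left(\sum_{t=1}^M\norm{F_t(\gamma_t)}_r^2\right)^{1/2}.
\]
\end{theorem}

The bound does not depend on $n$. For $\Gamma=\{\pm1\}$, the $\gamma_t$ are the rows of a random Hankel matrix with random column signs. When $M\le n$, this matrix has too few random bits for even three of its rows to be independent. Nevertheless, sums over its rows have the moments of independent sums, up to a power of $r$.

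\paragraph{Limitations.}
The powers of the logarithm in Theorem~\ref{thm:main} are large, and we have not optimized them. For radial kernels, the map analyzed in \cite{MSW26} is simpler, faster by logarithmic factors, and exactly unbiased. We do not treat arbitrary weight distributions, and we prove scalar concentration only, not matrix concentration.

\subsection{Techniques}
Theorem~\ref{thm:window} comes from decomposing each $F_t$ into martingale differences along its $n$ coordinates. The resulting array is a martingale in two different ways: in the position $t+l$ when the masks $c$ are fixed, and in the coordinate $l$ when the sequence $g$ is fixed. Burkholder's inequality can therefore be applied once in each direction. What remains involves one row at a time.

To turn windows into a fast matrix, we take entries $Q(c_lg_{t+l})$ for a function $Q:\Gamma\to\R$. If $Q(cg)$ is a sum of a few products $Q'(c)Q''(g)$, then multiplication takes a few FFTs. So we need a function of low rank with a prescribed distribution. For Gaussian weights, we use the trace of a random unitary matrix of logarithmic size, whose law is exponentially close to Gaussian.

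Heavy tails are harder, and the natural attempt fails. Consider a circulant matrix with iid Cauchy entries $g_1,\ldots,g_d$ and random column signs, and let $z=(1/d,\ldots,1/d)$. Given $g$, the feature $\cos(w_i^Tz)$ has mean $\prod_u\cos(g_u/d)$ in every row. This product has variance at least $e^{-1}-e^{-2}$, so averaging over the rows does not reduce the error. The cause is that all rows contain the same few large entries.

We write a stable vector, approximately, as a sum of sparse vectors of different scales, each consisting of a Poisson number of points at uniformly random coordinates. Sliding windows generate such a vector group by group, with the fixed points of a random permutation supplying the Poisson counts. At density $1/q$, a two-dimensional FFT produces $q$ rows from each window. These $q$ rows have the same number of points in each group. We show that if the partition into groups is random, then the only shared information that matters is the total number of points. This step uses the Brascamp-Lieb inequality for permutations. Finally, we make the totals independent by drawing one for each row and filling it greedily from blocks of decreasing density.

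\subsection{Related work}
The closest work is \cite{MSW26}, which analyzes Fastfood \cite{LSS13} through the Gaussian and spherical Brascamp-Lieb inequalities. Other fast maps for radial kernels appear in \cite{YSC16,CN22,BLM24,Wag26}. Circulant and Toeplitz matrices with random column signs have been studied for particular statistics, such as norms \cite{HV11}, angles \cite{YKGC14} and kernel values \cite{CS16}. Kac's walk is a fast substitute for a random rotation with respect to low-degree tests \cite{PSV26}. Hashing schemes for $\ell_p$ exponential kernels are given in \cite{GW26}.

In the language of pseudorandomness, \eqref{eq:main} says that the rows of $W$ form an averaging sampler \cite{BR94,Gol11}. That literature minimizes the number of random bits, whereas we minimize the time to multiply by the matrix of samples. Simple tabulation hashing \cite{PT12} is an earlier example of strong concentration with very little independence.

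Several of our tools are borrowed. Iterating Burkholder's inequality is a standard device for two-parameter martingales \cite{Met78}. The Gaussian behavior of traces is due to Diaconis and Shahshahani \cite{DS94}, and its rate to Johansson \cite{Joh97}. The $q$ rows obtained from one window form a Latin hypercube sample \cite{MBC79}. The Brascamp-Lieb inequality for permutations is from \cite{CLL06,BCLM11}.

\section{Samplers: technical background}\label{sec:samplers}
We first build a pool of $M$ rows whose averages concentrate up to logarithmic factors, and then subsample $m$ rows from it. Throughout, $D$ is the smallest power of $2$ with $D\ge d$, the pool size $M$ is a multiple of $D$, and
\[
 L=\lceil\log(8M/\eta)\rceil.
\]
In Sections~\ref{sec:samplers}--\ref{sec:stable}, $\widetilde O$ hides factors of $L^{O(1)}$.

\begin{definition}\label{def:sampler}
A random matrix $V\in\R^{M\times d}$ with rows $v_1,\ldots,v_M$ is an \emph{$(a,\eta)$-sampler} for $\mu$ if the law of each row is within total variation distance $\eta$ of $\mu$, and for all $f_1,\ldots,f_M:\R^d\to[-1,1]$,
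\[
 \Pr\left[\left|\sum_{t=1}^M\big(f_t(v_t)-\E_\mu f_t\big)\right|>a\sqrt M\right]\le\eta.
\]
It is a \emph{fast sampler} if $a=\widetilde O(1)$, and $V$ can be sampled and multiplied by a vector in time $\widetilde O(M)$.
\end{definition}

Dividing $\eta$ by $(ML)^{O(1)}$ changes $L$ by only a constant factor. So when constructing fast samplers, we may lose such factors in the error probability, and we do so without further comment.

The definition allows a different test function for each row. This makes samplers closed under addition.

\begin{lemma}\label{lmm:closure}
Let $V$ be an $(a,\eta)$-sampler for $\mu$.
\begin{enumerate}
\item[(a)] If $V'$ is an independent $(a',\eta')$-sampler for $\mu'$, then $V+V'$ is an $(a+a',\eta+\eta')$-sampler for the convolution $\mu*\mu'$.
\item[(b)] If $\TV(\mu,\mu')\le\eta/M$, then $V$ is an $(a+2,2\eta)$-sampler for $\mu'$.
\end{enumerate}
\end{lemma}
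\begin{proof}
For (a), condition on $V'$ and apply the guarantee of $V$ to the functions $f_t(\cdot+v'_t)$. Then apply the guarantee of $V'$ to the functions $\E_{w\sim\mu}f_t(w+\cdot)$. The total variation errors add by independence. For (b), replacing $\mu$ by $\mu'$ changes $\sum_t\E_\mu f_t$ by at most $2\eta$.
\end{proof}

\begin{lemma}\label{lmm:subsample}
If $\mu$ has a fast sampler for all $M$ and $\eta$, then the conclusion of Theorem~\ref{thm:main} holds for $\mu$.
\end{lemma}
\begin{proof}
Let $t_0=\sqrt{2\log(6/\eta)/m}$ and $\varepsilon_0=0.4/(mt_0)$. Take a fast $(a,\eta/2)$-sampler $V$ with $a/\sqrt M\le\varepsilon_0$. Since $a$ is polylogarithmic in $M/\eta$, this is possible with $M\le D+O(m\log^{O(1)}(dm/\eta))$. Let $W$ consist of $m$ rows of $V$ chosen independently and uniformly. Properties (i) and (ii) follow at once.

For (iii), apply Definition~\ref{def:sampler} to $\bar f(w)=\E_\xi f(w,\xi)$. With probability at least $1-\eta/2$, the average of $\bar f$ over the rows of $V$ is within $\varepsilon_0$ of $\E_\mu\bar f$. Given $V$, the variables $f(w_i,\xi_i)$ are iid, and this average is their mean. By \eqref{eq:hoeffding}, the probability in \eqref{eq:main} is at most
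\[
 \eta/2+2\exp\left(-m\max\{t-\varepsilon_0,0\}^2/2\right)\le\eta/2+2\exp\left(-mt^2/2+mt\varepsilon_0\right).
\]
For $t\le t_0$ this is at most $\eta/2+3e^{-mt^2/2}$, because $2e^{0.4}<3$. For $t>t_0$, the probability is at most its value at $t_0$, which is at most $\eta$.
\end{proof}

It remains to construct fast samplers for the laws in Theorem~\ref{thm:main}.

\section{Fast samplers for Rademacher and Gaussian weights}\label{sec:dense}

\subsection{Preliminaries}

\begin{lemma}[Burkholder \cite{Bur88}]\label{lmm:burkholder}
Let $Y_1,\ldots,Y_N$ be a martingale difference sequence in a Hilbert space with norm $|\cdot|$, and let $r\ge2$. Then
\[
 \frac1r\left\|\Big(\sum_j|Y_j|^2\Big)^{1/2}\right\|_r\le\left\|\,\Big|\sum_jY_j\Big|\,\right\|_r\le r\left\|\Big(\sum_j|Y_j|^2\Big)^{1/2}\right\|_r.
\]
\end{lemma}

\begin{lemma}[Johansson \cite{Joh97}; see also \cite{JL21}]\label{lmm:trace}
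There are constants $c,C>0$ such that if $\theta$ is Haar-distributed in the unitary group $U(K)$, then the law of $\sqrt2\operatorname{Re}\operatorname{tr}\theta$ is within total variation distance $Ce^{-cK}$ of $N(0,1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:window}}
Each $\gamma_t$ is Haar-distributed in $\Gamma^n$. Let $F_{t,l}$ be $F_t$ with its last $n-l$ arguments integrated out, so that $F_{t,0}=0$ and $F_{t,n}=F_t$. Put
\[
 \Delta_{t,l}=F_{t,l}(\gamma_{t,1},\ldots,\gamma_{t,l})-F_{t,l-1}(\gamma_{t,1},\ldots,\gamma_{t,l-1}),
\]
and $\Delta_{t,l}=0$ for $t\notin[M]$. The sum to be bounded is $S=\sum_{t,l}\Delta_{t,l}$. As a function of its last argument $\gamma_{t,l}=c_lg_{t+l}$, each $\Delta_{t,l}$ has Haar mean zero. Its other arguments involve only the $c_j$ with $j<l$ and the $g_u$ with $u<t+l$.

First let $Y_u=\sum_l\Delta_{u-l,l}$. This is a function of $c$ and of $g_2,\ldots,g_u$. Given $c$ and $g_2,\ldots,g_{u-1}$, each product $c_lg_u$ is Haar-distributed, so every term of $Y_u$ has conditional mean zero. Hence the $Y_u$ are martingale differences. Writing $Y=(Y_u)_u$ and $|\cdot|$ for the Euclidean norm, Lemma~\ref{lmm:burkholder} gives
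\begin{equation}\label{eq:first}
 \norm S_r\le r\,\big\|\,|Y|\,\big\|_r.
\end{equation}

Next write $Y=\sum_lZ_l$, where $Z_l$ is the vector $(\Delta_{u-l,l})_u$. This is a function of $g$ and of $c_1,\ldots,c_l$. Given $g$ and $c_1,\ldots,c_{l-1}$, each product $c_lg_u$ is again Haar-distributed, so every coordinate of $Z_l$ has conditional mean zero. Hence the $Z_l$ are vector-valued martingale differences. Let $P_t=(\sum_l\Delta_{t,l}^2)^{1/2}$, so that $\sum_l|Z_l|^2=\sum_tP_t^2$. By Lemma~\ref{lmm:burkholder} and the triangle inequality in $L^{r/2}$,
\begin{equation}\label{eq:second}
 \big\|\,|Y|\,\big\|_r\le r\left\|\Big(\sum_tP_t^2\Big)^{1/2}\right\|_r\le r\Big(\sum_t\norm{P_t}_r^2\Big)^{1/2}.
\end{equation}

Finally, for fixed $t$, the $\Delta_{t,l}$ are martingale differences with sum $F_t(\gamma_t)$. The left inequality of Lemma~\ref{lmm:burkholder} gives $\norm{P_t}_r\le r\norm{F_t(\gamma_t)}_r$. Together with \eqref{eq:first} and \eqref{eq:second}, this proves the theorem.\qed

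\subsection{From windows to matrices}\label{sec:simple}
We call the following laws on $\R$ \emph{simple}. Each is the law of $Q(\theta)$ for a Haar-distributed element $\theta$ of a compact group $\Lambda$.
\begin{itemize}
\item The point mass at $1$: $\Lambda$ is trivial and $Q=1$.
\item The Rademacher law: $\Lambda=\{\pm1\}$ and $Q(\theta)=\theta$.
\item The trace law: $\Lambda=U(K)$ with $K=\widetilde O(1)$, and $Q(\theta)=\sqrt2\operatorname{Re}\operatorname{tr}\theta$.
\end{itemize}
In each case there is an expansion with $\widetilde O(1)$ terms,
\begin{equation}\label{eq:rank}
 Q(\theta\theta')=\sum_eQ'_e(\theta)\,Q''_e(\theta').
\end{equation}
For the trace law, it follows from $\operatorname{tr}(\theta\theta')=\sum_{i,j}\theta_{ij}\theta'_{ji}$. Sampling, group multiplication and evaluating these functions all take time $\widetilde O(1)$.

\begin{proposition}\label{prop:dense}
The law of $d$ iid Rademacher coordinates and the law $N(0,I_d)$ have fast samplers.
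\end{proposition}
\begin{proof}
Let $\lambda$ be a simple law. Use the windows of Theorem~\ref{thm:window} with $\Gamma=\Lambda$ and $n=d$, and set $V_{t,l}=Q(c_lg_{t+l})$. Each row has law $\lambda^{\otimes d}$. By \eqref{eq:rank},
\[
 (Vx)_t=\sum_e\sum_{l=1}^d\big(Q'_e(c_l)x_l\big)\,Q''_e(g_{t+l}),
\]
which is a sum of $\widetilde O(1)$ correlations, each computable by FFT in time $O(M\log M)$.

By Theorem~\ref{thm:window} with $r=L$, the sum in Definition~\ref{def:sampler} has $L$-th moment norm at most $2L^3\sqrt M$. By Markov's inequality, it exceeds $2eL^3\sqrt M$ in absolute value with probability at most $e^{-L}\le\eta$. So $V$ is a fast sampler for $\lambda^{\otimes d}$, which settles the Rademacher case. For the Gaussian case, take the trace law with $K$ a sufficiently large multiple of $L$, and apply Lemmas~\ref{lmm:trace} and~\ref{lmm:closure}(b).
\end{proof}

\section{Fast samplers for sparse weights}\label{sec:sparse}
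This section proves the following. Taking $N=d$ and the point mass for $\lambda$ gives the multinomial case of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sparse}
Let $\lambda$ be a simple law. Let $N$ be a random integer in $[0,N_{\max}]$ that can be sampled in time $\widetilde O(1)$, where $N_{\max}=\widetilde O(d)$. Let $Z_i\sim\lambda$, and let $J_i$ be uniform in $[d]$, with $N$ and all the $Z_i,J_i$ independent. Then the law of $\sum_{i=1}^NZ_ie_{J_i}$ has a fast sampler.
\end{proposition}

\subsection{Preliminaries}
Throughout this section, $k=4L^2$. Note that $k\ge16$.

\begin{lemma}[standard fact]\label{lmm:fix}
The number of fixed points of a uniformly random permutation of $[k]$ is within total variation distance $e^{-k}$ of $\Poi(1)$.
\end{lemma}
\begin{proof}
The probability of $j\le k$ fixed points is $\frac1{j!}\sum_{i=0}^{k-j}\frac{(-1)^i}{i!}$, which is within $\frac1{j!(k+1-j)!}$ of $\frac{e^{-1}}{j!}$. Summing over $j$ bounds the distance by $2^{k+1}/(k+1)!\le e^{-k}$.
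\end{proof}

\begin{lemma}[Brascamp-Lieb for permutations; see Appendix~\ref{app:bl}]\label{lmm:bl}
Let $\sigma$ be uniform among the permutations of a finite set $\Omega$ that preserve each part of a given partition. Let $A_1,\ldots,A_q\subseteq\Omega$, with every element in at most $\kappa$ of these sets. Let $f_b(\sigma)\in[-1,1]$ depend only on the restriction of $\sigma$ to $A_b$. Then for all $s>0$,
\[
 \Pr\left[\left|\sum_{b=1}^q(f_b-\E f_b)\right|\ge s\right]\le2\exp\left(-\frac{s^2}{4\kappa q}\right).
\]
\end{lemma}

A \emph{point} is a pair $(j,z)\in[D]\times\R$, consisting of a \emph{column} $j$ and a \emph{mark} $z$. A \emph{configuration} $C$ is a finite multiset of points, and $|C|$ is its size. Let $\cU_N$ be the law of $N$ independent points, each with a uniform column and an independent mark drawn from $\lambda$. A \emph{Poisson configuration of rate $1/q$} is drawn from $\cU_N$ with $N\sim\Poi(D/q)$. A function $f$ on configurations is \emph{balanced} if $|f|\le1$ and $\E_{\cU_N}f=0$ for every $N\ge0$.

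\subsection{Poisson blocks}

\begin{lemma}\label{lmm:block}
For every $q$ dividing $D$ there are random configurations $C_1,\ldots,C_M$, called a \emph{block of rate $1/q$}, with the following properties.
\begin{enumerate}
\item[(a)] Each $C_t$ is within total variation distance $De^{-k}$ of a Poisson configuration of rate $1/q$.
\item[(b)] The block can be sampled implicitly in time $\widetilde O(M)$. For any $x\in\R^D$, all the sums $\sum_{(j,z)\in C_t}zx_j$ and $\sum_{(j,z)\in C_t}x_j$, for $t\in[M]$, can then be computed in time $\widetilde O(M)$.
\item[(c)] For all balanced $f_1,\ldots,f_M$, we have $|\sum_tf_t(C_t)|=O(L^9\sqrt M)$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\paragraph{Construction.}
Let $n=D/q$. A \emph{slot} is an element of $[n]\times\Z_q$, and the slots with first coordinate $l$ form \emph{group} $l$. Sample the following objects independently, and denote them collectively by $H$:
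\begin{itemize}
\item a uniformly random bijection $\sigma$ from the slots to $[D]$;
\item a uniformly random permutation $\rho_{l,i}$ of $\Z_q$, for each $l\in[n]$ and $i\in[k]$;
\item a Haar-distributed $h_{l,i,s}\in\Lambda$, for each $l\in[n]$, $i\in[k]$ and $s\in\Z_q$.
\end{itemize}
Let $\Gamma=S_k\times\Z_q^k\times\Lambda^k$. Given $\gamma=(\pi_l,s_l,\theta_l)_{l\le n}\in\Gamma^n$ and $b\in\Z_q$, define a configuration $C(\gamma,b)$ as follows. It has one point for each pair $(l,i)$ with $\pi_l(i)=i$, and this point has
\begin{equation}\label{eq:point}
 \text{column }\ \sigma\big(l,\rho_{l,i}(s_{l,i}+b)\big)
 \qquad\text{and}\qquad
 \text{mark }\ Q\big(h_{l,i,s_{l,i}+b}\,\theta_{l,i}\big).
\end{equation}
Independently of $H$, let $\gamma_1,\ldots,\gamma_{M/q}\in\Gamma^n$ be masked sliding windows as in Theorem~\ref{thm:window}. The block consists of the configurations $C(\gamma_a,b)$ for $a\in[M/q]$ and $b\in\Z_q$.

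\paragraph{Marginals.}
Fix $H$ and $b$, and let $\gamma$ be Haar-distributed. The numbers of points in the $n$ groups are independent fixed-point counts. Given these counts, the points are independent, with columns uniform in the image of their group under $\sigma$ and with independent marks of law $\lambda$. If the counts were $\Poi(1)$, this would be exactly a Poisson configuration of rate $1/q$. So Lemma~\ref{lmm:fix} proves (a), even conditionally on $H$.

\paragraph{Computation.}
Sampling takes time $\widetilde O(D+M)$. Write the masks as $c_l=(\pi'_l,s'_l,\theta'_l)$ and the sequence as $g_u=(\pi''_u,s''_u,\theta''_u)$. For $i,j\in[k]$ and each index $e$ in \eqref{eq:rank}, define two arrays by
\begin{align*}
 X_{ije}[l,s]&=\one\{\pi'_l(j)=i\}\cdot Q'_e\big(h_{l,i,s'_{l,i}+s}\,\theta'_{l,i}\big)\cdot x_{\sigma(l,\rho_{l,i}(s'_{l,i}+s))},\\
 G_{ije}[u,s]&=\one\{\pi''_u(i)=j\}\cdot Q''_e(\theta''_{u,i})\cdot\one\{s=s''_{u,i}\}.
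\end{align*}
We have $\one\{\pi'\pi''(i)=i\}=\sum_j\one\{\pi'(j)=i\}\one\{\pi''(i)=j\}$. Together with \eqref{eq:rank} and \eqref{eq:point}, this gives
\[
 \sum_{(j',z)\in C(\gamma_a,b)}zx_{j'}=\sum_{i,j,e}\ \sum_{l\in[n],\,s\in\Z_q}X_{ije}[l,s]\;G_{ije}[a+l,\,s-b].
\]
This is a sum of $\widetilde O(1)$ two-dimensional correlations of arrays with at most $M+D$ entries, so FFTs compute it for all $(a,b)$ in time $\widetilde O(M)$. Replacing $Q$ by $1$ gives the sums without marks. This proves (b).

\paragraph{Concentration within one window.}
The next lemma is the main step toward (c).

\begin{lemma}\label{lmm:onewindow}
Let $f_b$ be balanced for each $b\in\Z_q$. Let $\gamma$ be Haar-distributed in $\Gamma^n$ and independent of $H$. Then $F=\sum_bf_b(C(\gamma,b))$ satisfies $\norm F_L=O(k^3\sqrt q)$.
\end{lemma}
\begin{proof}
Let $N=(N_1,\ldots,N_n)$ be the vector of fixed-point counts of $\pi_1,\ldots,\pi_n$. The \emph{profile} of a multiset is the multiset of its multiplicities. We average $f_b$ in three stages. Let $f'_b$ be the function of a multiset of columns obtained by averaging $f_b$ over independent marks. Let $\varphi_b$ be the function of a profile obtained by averaging $f'_b$ over all multisets of columns with that profile. Let $\psi_b(N)$ be the mean of $\varphi_b$ on the profile of the slots obtained by placing $N_l$ independent uniform points in each group $l$. In the first three steps, we condition on $\gamma$.

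\emph{Step 1: marks.} Condition also on $\sigma$ and $\rho$. Distinct triples $(l,i,b)$ use distinct elements $h_{l,i,s}$ in \eqref{eq:point}, so all the marks are independent with law $\lambda$. By Hoeffding's inequality, $F$ is within $\sqrt{2kq}$ of $\sum_bf'_b$, except with probability $2e^{-k}$.

\emph{Step 2: columns.} Condition on $\rho$. The term $f'_b$ depends on $\sigma$ only through the slots used by $C(\gamma,b)$, and its mean over $\sigma$ is $\varphi_b$. A slot is used by at most $k$ values of $b$, one for each $i$. By Lemma~\ref{lmm:bl} with $\kappa=k$, the sum $\sum_bf'_b$ is within $2k\sqrt q$ of $\sum_b\varphi_b$, except with probability $2e^{-k}$.

\emph{Step 3: slots.} The term $\varphi_b$ depends on the permutations $\rho_{l,i}$ only through the values $\rho_{l,i}(s_{l,i}+b)$, and its mean over them is $\psi_b(N)$. Different values of $b$ read disjoint sets of arguments. By Lemma~\ref{lmm:bl} with $\kappa=1$, the sum $\sum_b\varphi_b$ is within $2\sqrt{kq}$ of $\sum_b\psi_b(N)$, except with probability $2e^{-k}$.

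\emph{Step 4: counts.} All $q$ configurations share the vector $N$, so we cannot expect cancellation among the terms $\psi_b(N)$. We show instead that each of them is small:
\begin{equation}\label{eq:psi}
 \max_b|\psi_b(N)|=O(k^3/\sqrt q)\quad\text{except with probability }O(Dke^{-k}).
\end{equation}
We may assume $q\ge k^2$, since $|\psi_b|\le1$. By Lemma~\ref{lmm:fix}, we may also assume that the $N_l$ are iid $\Poi(1)$, at a cost of $ne^{-k}$ in probability.

Let $n_v$ be the number of groups with $N_l=v$, and let $\bar n_v=\E n_v$. Call $N$ \emph{typical} if $\max_lN_l\le k$ and $|n_v-\bar n_v|\le\sqrt{2k\bar n_v}+k$ for all $0\le v\le k$. By Bernstein's inequality, $N$ is atypical with probability at most $\zeta=(n+2k+2)e^{-k}$. We claim that
\begin{equation}\label{eq:typical}
 |\psi_b(N)-\psi_b(N')|=O(k^3/\sqrt q)\quad\text{for typical $N,N'$ with the same total.}
\end{equation}

To prove this, we compare the laws of the two profiles. Let $\beta_v\le k^2/(2q)\le1/2$ be the probability that $v$ uniform points in a group do not occupy distinct slots. Let $B_v$ be the number of groups with $v$ points in which such a collision occurs. The variables $B_v\sim\Bin(n_v,\beta_v)$, for $2\le v\le k$, are independent. Given all the $B_v$, the groups with a collision have independent profiles, whose laws depend only on their values of $v$. All remaining points have multiplicity one, and their number is determined by the $B_v$ and the total. So the total variation distance between the two profile laws is at most
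\[
 \sum_{v=2}^k\TV\big(\Bin(n_v,\beta_v),\Bin(n'_v,\beta_v)\big).
\]
For $0<\beta\le1/2$, unimodality and the standard bound on the largest binomial probability give
\[
 \TV\big(\Bin(u,\beta),\Bin(u+1,\beta)\big)=\beta\max_j\Pr[\Bin(u,\beta)=j]
 =O\left(\frac{\beta}{\sqrt{1+u\beta}}\right)=O\left(\sqrt{\frac\beta{1+u}}\right).
\]
Let $u=\min\{n_v,n'_v\}$. Typicality gives $|n_v-n'_v|\le2\sqrt{2k\bar n_v}+2k$. If $\bar n_v<32k$, this is at most $18k$. Otherwise $u\ge\bar n_v/2$, and it is at most $6k\sqrt{1+u}$. In both cases, the $v$-th distance is $O(k\sqrt{\beta_v})=O(k^2/\sqrt q)$. Summing over $v$ proves \eqref{eq:typical}.

Now we use balance. If Poisson counts are conditioned on having total $T$, then placing points uniformly within the groups gives $T$ independent uniform slots. Hence
\[
 \E\Big[\psi_b(N')\ \Big|\ \sum_lN'_l=T\Big]=\E_{\cU_T}f_b=0,
\]
where $N'$ is an independent copy of $N$. Call $T$ \emph{good} if $N'$ is atypical with conditional probability at most $1/q$ given that its total is $T$. By Markov's inequality, the total of $N$ is good except with probability $q\zeta$. If $N$ is typical and its total is good, then averaging \eqref{eq:typical} over $N'$ gives $|\psi_b(N)|\le O(k^3/\sqrt q)+2/q$ for every $b$. This proves \eqref{eq:psi}.

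The four steps show that $|F|=O(k^3\sqrt q)$ except with probability $O(Dke^{-k})$. This probability is $O(e^{-L^2})$, because $D\le e^L$ and $k=4L^2$. Since $|F|\le q\le e^L$ always, the exceptional event contributes $O(1)$ to $\norm F_L$.
\end{proof}

\paragraph{Concentration across windows.}
Index the functions in (c) by pairs $(a,b)$. Let $F_a=\sum_bf_{a,b}(C(\gamma_a,b))$ and $\widetilde F_a=F_a-\E[F_a\mid H]$. A balanced function has mean zero on a Poisson configuration. Since (a) holds conditionally on $H$,
\[
 \sum_a\big|\E[F_a\mid H]\big|\le2MDe^{-k}\le1.
\]
Given $H$, each $\widetilde F_a$ is a function of $\gamma_a$ with mean zero. Apply Theorem~\ref{thm:window} with $r=L$ conditionally on $H$, and integrate over $H$ using the triangle inequality for the $(L/2)$-th moment norm. By Lemma~\ref{lmm:onewindow},
\[
 \Big\|\sum_a\widetilde F_a\Big\|_L\le L^3\Big(\sum_a\norm{\widetilde F_a}_L^2\Big)^{1/2}
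 \le L^3\sqrt{M/q}\cdot O(k^3\sqrt q)=O(L^9\sqrt M).
\]
Markov's inequality gives (c), and Lemma~\ref{lmm:block} is proved.\qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
A block controls only balanced test functions. We now combine blocks in such a way that only balanced functions arise. For a configuration $C$, let $C^\circ$ consist of its points with columns in $[d]$. The sizes $|C_t^\circ|$ in a block are computable by Lemma~\ref{lmm:block}(b).

\paragraph{Construction.}
Draw independent copies $N^{(1)},\ldots,N^{(M)}$ of $N$. Row $t$ maintains a configuration $E_t$, initially empty, and its \emph{deficit} is $N^{(t)}-|E_t|$. We go through a sequence of independent blocks. For each block $(C_t)_t$, row $t$ adds $C_t^\circ$ to $E_t$ if $|C_t^\circ|$ is at most its deficit, and otherwise skips the block.

We use the values $q=1,2,4,\ldots$ with $d/q\ge8k$, in increasing order. There are $\lceil2N_{\max}/d\rceil$ blocks for $q=1$ and eight blocks for each larger $q$, so there are $\widetilde O(1)$ blocks in total. At the end, each row fills its remaining deficit with explicit independent points, with columns uniform in $[d]$ and marks from $\lambda$. Row $t$ of $V$ is $\sum_{(j,z)\in E_t}ze_j$.

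\paragraph{Running time.}
By Lemma~\ref{lmm:block}(a) and Poisson tail bounds, in a block of rate $1/q$ each size $|C_t^\circ|$ lies in $[d/(2q),2d/q]$, except with probability $(D+2)e^{-k}$. If this fails for any row of any block, we output the zero matrix. That event has probability $\widetilde O(\eta)$, so we may ignore it in the analysis below.

Otherwise, after the blocks with parameter $q$, every deficit is less than $2d/q$. Indeed, a row that skips one of these blocks has a deficit below $2d/q$. A row that skips none gains at least $N_{\max}$ points if $q=1$, and at least $4d/q$ points if $q>1$. By induction, this is at least its previous deficit. So the final deficits are below $32k$. If $d<8k$, there are no blocks, and the deficits are at most $N_{\max}=\widetilde O(1)$. In both cases there are $\widetilde O(M)$ explicit points, and Lemma~\ref{lmm:block}(b) lets us sample and apply $V$ in time $\widetilde O(M)$.

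\paragraph{Concentration.}
Fix $f_1,\ldots,f_M$, and regard them as functions of configurations. For a configuration $E$ with $|E|\le N^{(t)}$, let $\Phi_t(E)$ be the mean of $f_t$ after adding $N^{(t)}-|E|$ independent points to $E$, with columns uniform in $[d]$ and marks from $\lambda$. We follow $\sum_t\Phi_t(E_t)$ through the construction.

Initially the terms $\Phi_t(\emptyset)$ are independent, since each depends only on $N^{(t)}$. Their means are the means of the $f_t$ under the target law. By Hoeffding's inequality, their sum deviates from its mean by $O(\sqrt{LM})$, except with probability $\eta$.

Now condition on everything before a given block. The block changes $\Phi_t(E_t)$ by $\Psi_t(C_t)$, where
\[
 \Psi_t(C)=\begin{cases}\Phi_t(E_t+C^\circ)-\Phi_t(E_t)&\text{if }|C^\circ|\le N^{(t)}-|E_t|,\\0&\text{otherwise.}\end{cases}
\]
Let $C\sim\cU_T$ for any $T$, and condition on $|C^\circ|$. The points of $C^\circ$ are then independent, with the same law as the points added in the definition of $\Phi_t$. Therefore $\Psi_t(C)$ has conditional mean zero, and $\Psi_t/2$ is balanced. By Lemma~\ref{lmm:block}(c), the block changes the sum by $O(L^9\sqrt M)$, except with probability $\eta$.

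In the last step, $\Phi_t(E_t)$ is replaced by $f_t(v_t)$. These changes are independent and have mean zero, so Hoeffding's inequality applies again. Adding up the $\widetilde O(1)$ steps gives the required tail bound.

Finally, by Lemma~\ref{lmm:block}(a), each $\Psi_t(C_t)$ has conditional mean at most $4De^{-k}$ in absolute value. So $\E f_t(v_t)$ is within $\widetilde O(\eta)$ of the mean of $f_t$ under the target law. As $f_t$ is arbitrary, this is the required total variation bound.\qed

\section{Stable and Laplace weights (Theorems~\ref{thm:main} and~\ref{thm:kernels})}\label{sec:stable}

\subsection{Compound Poisson approximation}
For $w,s>0$, let $\mathrm{CP}(w,s)$ be the law of a sum of $\Poi(w)$ many independent $N(0,2s)$ variables. Its characteristic function is $\exp(-w(1-e^{-sz^2}))$.

\begin{lemma}\label{lmm:cp}
Let $X$ be $p$-stable with $0<p<2$, or have the Laplace density $\frac12e^{-|x|}$. There is a constant $c>0$ for which the following holds. For every $0<\zeta<1/e$, with $\ell=\log(1/\zeta)$, there are $O(\ell^2)$ pairs $(w_j,s_j)$ with $\sum_jw_j=O(\ell^3)$, such that the convolution of the laws $\mathrm{CP}(w_j,s_j)$ is within total variation distance $O(\zeta^c)$ of the law of $X$.
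\end{lemma}
\begin{proof}
The characteristic function of $X$ is $e^{-B(z^2)}$, where
\[
 B(u)=\int_0^\infty(1-e^{-su})\,\nu(ds).
\]
In the stable case, $B(u)=u^\alpha$ with $\alpha=p/2$, and $\nu(ds)=\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}ds$. In the Laplace case, $B(u)=\log(1+u)$ and $\nu(ds)=s^{-1}e^{-s}ds$. We replace $\nu$ by a measure $\sum_jw_j\delta_{s_j}$, and write $\widehat B$ for the resulting function.

Let $U=\ell^{1/\alpha}$ and $\tau=1/U$ in the stable case. Let $U=1/\zeta$ and $\tau=\zeta^2$ in the Laplace case. In both cases, $B(U)\ge\ell$ and $\nu([\tau,\infty))=O(\ell)$. We use $n$-point Gaussian quadrature with $n=\lceil2\ell\rceil$. Recall that for a positive measure on an interval, this rule has positive weights and nodes inside the interval, and is exact for polynomials of degree below $2n$.

\emph{Large jumps.} Apart from a tail of mass at most $\zeta$, which we drop, $[\tau,\infty)$ is covered by $O(\ell)$ consecutive intervals $I=[a,2a]$. On each of them we replace $\nu$ by its quadrature rule. For every $u\ge0$, the function $s\mapsto e^{-su}$ has modulus at most $1$ on the complex disc $|s-3a/2|\le3a/2$. By Cauchy's estimates, its Taylor polynomial of degree $2n-1$ about $3a/2$ has error $O(9^{-n})$ on $I$. So the total change in $B(u)$ is at most $\zeta+O(\ell9^{-n})=O(\zeta)$. The weights sum to $O(\ell)$.

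\emph{Small jumps.} In the Laplace case we drop $(0,\tau)$, which changes $B(u)$ by at most $u\tau\le\zeta$ for $u\le U$.

In the stable case, the measure $s\,\nu(ds)$ on $(0,\tau)$ has mass $O(\tau\ell)$. Let $v_j$ and $s_j$ be its quadrature weights and nodes, and put $w_j=v_j/s_j$. For $u\le U$, the Taylor polynomial of degree $2n-1$ of $s\mapsto(1-e^{-su})/s$ about zero has error at most $U/(2n+1)!$ on $[0,\tau]$. So the change in $B(u)$ is $O(\ell/(2n+1)!)=O(\zeta)$. The nodes are rescaled zeros of a Jacobi polynomial with fixed parameters, so $\min_js_j=\Omega(\tau/n^2)$ by \cite[Theorem 8.1.2]{Sze75}. Hence these weights $w_j$ sum to $O(\ell n^2)=O(\ell^3)$.

We have shown that $|B-\widehat B|=O(\zeta)$ on $[0,U]$. Both functions are increasing and $B(U)\ge\ell$. Therefore
\begin{equation}\label{eq:cf}
 \sup_{u\ge0}\big|e^{-B(u)}-e^{-\widehat B(u)}\big|=O(\zeta).
\end{equation}

\emph{Total variation.} Let $\widehat X$ have the convolution law. We can write $X=\sqrt{2A}\,G$, where $G\sim N(0,1)$ and $A\ge0$ is an independent variable with $\E e^{-uA}=e^{-B(u)}$. Likewise $\widehat X=\sqrt{2\widehat A}\,G$. By Markov's inequality,
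\[
 \Pr[A\le\zeta^{1/4}]\le e\cdot e^{-B(\zeta^{-1/4})}=O(\zeta^{1/4}),
\]
and by \eqref{eq:cf} the same bound holds for $\widehat A$.

Let $Y$ and $\widehat Y$ be obtained by adding independent $N(0,2\zeta^{1/2})$ noise to $X$ and $\widehat X$. When $A>\zeta^{1/4}$, the noise multiplies the conditional variance by at most $1+\zeta^{1/4}$. Hence $\TV(X,Y)=O(\zeta^{1/4})$, and similarly $\TV(\widehat X,\widehat Y)=O(\zeta^{1/4})$. By \eqref{eq:cf} and Fourier inversion, the densities of $Y$ and $\widehat Y$ differ pointwise by at most $O(\zeta)\int e^{-\zeta^{1/2}z^2}dz=O(\zeta^{3/4})$. Consequently,
\[
 \TV(Y,\widehat Y)\le2\zeta^{-1/2}\cdot O(\zeta^{3/4})+\Pr[|Y|>\zeta^{-1/2}].
\]
The last term is $O(\zeta^{p/2})$ in the stable case and $O(\zeta)$ in the Laplace case.
\end{proof}

The pairs $(w_j,s_j)$ depend only on the law of $X$ and on $\zeta$. Perturbing them by a relative error of $\zeta^2$ preserves \eqref{eq:cf}, and standard numerical methods compute them to this accuracy in time $\ell^{O(1)}$.

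\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lmm:subsample} and Propositions~\ref{prop:dense} and~\ref{prop:sparse}, only the laws in Lemma~\ref{lmm:cp} remain. Apply that lemma with $\ell=O(L)$ large enough that the error per coordinate is at most $\eta/(Md)$. By Lemma~\ref{lmm:closure}, it then suffices to give a fast sampler for $\mathrm{CP}(w,s)^{\otimes d}$ with $w=\widetilde O(1)$.

This is the law of $\sqrt{2s}\sum_{i=1}^NZ_ie_{J_i}$, where $N\sim\Poi(wd)$, the $J_i$ are uniform in $[d]$, and the $Z_i$ are standard Gaussians. Cap $N$ at $N_{\max}=\lceil2wd\rceil+L$, which it exceeds with probability at most $e^{-L}$. Replace the law of the $Z_i$ by the trace law, with $K$ a sufficiently large multiple of $L$. By Lemma~\ref{lmm:trace}, these changes cost at most $\eta/M$ in total variation. Proposition~\ref{prop:sparse} gives a fast sampler for the resulting sum, and we multiply it by $\sqrt{2s}$.\qed

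\subsection{Proof of Theorem~\ref{thm:kernels}}
For an $\ell_p$-radial kernel, let $\mu$ have iid $p$-stable coordinates, and let $R$ be as in \eqref{eq:lpradial}. For the Cauchy kernel, let $\mu$ have iid Laplace coordinates, and let $R=1$. In both cases, the characteristic function of $\mu$ gives
\begin{equation}\label{eq:bochner}
 \kk(x,y)=\E_{w\sim\mu,\,R}\cos\big(R\,w^T(x-y)\big).
\end{equation}
Take $W$ from Theorem~\ref{thm:main} and independent copies $R_1,\ldots,R_m$ of $R$. Define
\[
 F(x)=\frac1{\sqrt m}\oplus_{i=1}^m\big(\sin(R_i(Wx)_i),\;\cos(R_i(Wx)_i)\big).
\]
Then $F(x)^TF(y)=\frac1m\sum_i\cos(R_iw_i^T(x-y))$. The bias bound follows from part (ii) of Theorem~\ref{thm:main}, and the tail bound from part (iii) with $\xi_i=R_i$.\qed

\subsection{Specific kernels and other activations}
Taking $R=1$ in \eqref{eq:lpradial} gives $\exp(-\norm{x-y}_p^p)$. Taking $R^p\sim\operatorname{Gamma}(a,1)$ gives $(1+\norm{x-y}_p^p)^{-a}$. Taking $R^p$ to be one-sided stable of index $\beta/p$ gives $\exp(-\norm{x-y}_p^\beta)$ for $0<\beta<p$.

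The proof does not depend on the activation being trigonometric. For any $\phi$ with $|\phi|\le1$, the features $m^{-1/2}\phi((Wx)_i,\xi_i)$ estimate the kernel $\E[\phi(w^Tx,\xi)\phi(w^Ty,\xi)]$ with the tail bound \eqref{eq:main}. This covers sign features, quantized Fourier features and sigmoid units, with no assumption on $x$ and $y$.

\section{Kernel density estimation}\label{sec:kde}
For a finite set $X\subset\R^d$, let $\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}\kk(x,y)$. In this section and the next, $\widetilde O$ hides factors of $\log^{O(1)}(d/(\varepsilon\delta))$.

\begin{theorem}\label{thm:kde}
Let $\kk$ be as in Theorem~\ref{thm:kernels}, and let $\varepsilon,\delta\in(0,1/2)$. There is a data structure of size $\widetilde O(d+\varepsilon^{-2})$ that, for each fixed query $y$, returns $\mathrm{KDE}_X(y)\pm\varepsilon$ with probability at least $1-\delta$, in time $\widetilde O(d+\varepsilon^{-2})$. It is built in time $\widetilde O(|X|(d+\varepsilon^{-2}))$, plus the time for $O(\varepsilon^{-2}\log(1/\delta))$ draws of $R$.
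\end{theorem}
\begin{proof}
Take $F$ from Theorem~\ref{thm:kernels} with $\eta=\delta/2$ and $m=\lceil2\varepsilon^{-2}\log(6/\delta)\rceil$. Store $F$ and $F(X)=\frac1{|X|}\sum_{x\in X}F(x)$, and answer a query with $F(X)^TF(y)$. The answer is the average of $f(w_i,R_i)$ over $i$, where
\[
 f(w,R)=\frac1{|X|}\sum_{x\in X}\cos\big(R\,w^T(x-y)\big)\in[-1,1].
\]
By \eqref{eq:bochner}, the mean of $f$ is $\mathrm{KDE}_X(y)$. Now apply \eqref{eq:main} with $t=\varepsilon$.
\end{proof}

The test function here depends on $|X|$ projections of $w$. Theorem~\ref{thm:main} applies to it directly, with no argument about individual pairs of points.

\section{The bootstrap}\label{sec:bootstrap}
Let $y_1,\ldots,y_d\in\R^P$ be data points, and let $T:\R^P\to\R$ be any function. Efron's bootstrap \cite{Efr79} asks for the distribution of $T(\bar y^*)$, where $\bar y^*$ is the mean of $d$ points drawn from the data with replacement. Computing $m$ replicates directly takes $O(Pdm)$ time.

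\begin{theorem}\label{thm:bootstrap}
Let $\varepsilon,\delta\in(0,1/2)$. Using $\widetilde O(P(d+\varepsilon^{-2}))$ time and $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ evaluations of $T$, one can compute a distribution function that, with probability at least $1-\delta$, is uniformly within $\varepsilon$ of the distribution function of $T(\bar y^*)$.
\end{theorem}
\begin{proof}
We have $\bar y^*=\frac1d\sum_lw_ly_l$, where $w$ has the multinomial law. Take $W$ from Theorem~\ref{thm:main} for this law. With $P$ multiplications by $W$, compute the weighted mean for each of the $m$ rows, and output the empirical distribution function of $T$ on these means.

By monotonicity, it suffices to have accuracy $\varepsilon/2$ for the indicators of $T\le u$ and $T<u$ at $O(1/\varepsilon)$ quantiles $u$ of the bootstrap distribution. Each indicator is a bounded function of $w$. Apply \eqref{eq:main} and a union bound, with $\eta$ a small multiple of $\varepsilon\delta$ and $m=O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$.
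\end{proof}

\begin{thebibliography}{YKGC14}\small

\bibitem[BCLM11]{BCLM11} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp-Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011.

\bibitem[BDK66]{BDK66} J.~Bretagnolle, D.~Dacunha-Castelle and J.-L.~Krivine. Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e B} 2, 1966.

\bibitem[BLM$^+$24]{BLM24} A.~Backurs, Z.~Lin, S.~Mahabadi, S.~Silwal and J.~Tarnawski. Efficiently computing similarities to private datasets. \emph{ICLR}, 2024.

\bibitem[BR94]{BR94} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. \emph{FOCS}, 1994.

\bibitem[Bur88]{Bur88} D.~L.~Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.

\bibitem[CLL06]{CLL06} E.~Carlen, E.~H.~Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13, 2006.

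\bibitem[CN22]{CN22} Y.~Cherapanamjeri and J.~Nelson. Uniform approximations for randomized Hadamard transforms with applications. \emph{STOC}, 2022.

\bibitem[CS16]{CS16} K.~Choromanski and V.~Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. \emph{ICML}, 2016.

\bibitem[DS94]{DS94} P.~Diaconis and M.~Shahshahani. On the eigenvalues of random matrices. \emph{J. Appl. Probab.} 31A, 1994.

\bibitem[Efr79]{Efr79} B.~Efron. Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.} 7, 1979.

\bibitem[Gol11]{Gol11} O.~Goldreich. A sample of samplers: a computational perspective on sampling. In \emph{Studies in Complexity and Cryptography}, Springer, 2011.

\bibitem[GW26]{GW26} B.~Gorodissky and T.~Wagner. Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.

\bibitem[HV11]{HV11} A.~Hinrichs and J.~Vyb\'iral. Johnson-Lindenstrauss lemma for circulant matrices. \emph{Random Structures Algorithms} 39, 2011.

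\bibitem[Ind06]{Ind06} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.

\bibitem[JL21]{JL21} K.~Johansson and G.~Lambert. Multivariate normal approximation for traces of random unitary matrices. \emph{Ann. Probab.} 49, 2021.

\bibitem[Joh97]{Joh97} K.~Johansson. On random matrices from the compact classical groups. \emph{Ann. of Math.} 145, 1997.

\bibitem[LSS13]{LSS13} Q.~Le, T.~Sarl\'os and A.~Smola. Fastfood: approximating kernel expansions in loglinear time. \emph{ICML}, 2013.

\bibitem[MBC79]{MBC79} M.~D.~McKay, R.~J.~Beckman and W.~J.~Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 1979.

\bibitem[M\'et78]{Met78} C.~M\'etraux. Quelques in\'egalit\'es pour martingales \`a param\`etre bidimensionnel. \emph{S\'eminaire de Probabilit\'es XII}, 1978.

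\bibitem[MSW26]{MSW26} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

\bibitem[PSV26]{PSV26} N.~S.~Pillai, A.~Smith and V.~Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

\bibitem[PT12]{PT12} M.~P\u{a}tra\c{s}cu and M.~Thorup. The power of simple tabulation hashing. \emph{J. ACM} 59, 2012.

\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem[Wag26]{Wag26} T.~Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

\bibitem[YKGC14]{YKGC14} F.~X.~Yu, S.~Kumar, Y.~Gong and S.-F.~Chang. Circulant binary embedding. \emph{ICML}, 2014.

\bibitem[YSC$^+$16]{YSC16} F.~X.~Yu, A.~T.~Suresh, K.~Choromanski, D.~Holtmann-Rice and S.~Kumar. Orthogonal random features. \emph{NIPS}, 2016.

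\end{thebibliography}

\appendix

\section{The Brascamp-Lieb inequality for permutations}\label{app:bl}
We prove Lemma~\ref{lmm:bl} by the semigroup argument of \cite{CLL06,BCLM11}. The inequality we need is that if each $G_b>0$ depends only on the restriction of $\sigma$ to $A_b$, then
\begin{equation}\label{eq:bl}
 \E\prod_bG_b^{1/(2\kappa)}\le\prod_b(\E G_b)^{1/(2\kappa)}.
\end{equation}

Let $\mathcal LG(\sigma)=\sum_\tau(G(\sigma\tau)-G(\sigma))$, where $\tau$ ranges over the transpositions of two elements in the same part. This set of transpositions is invariant under conjugation in our group, so also $\mathcal LG(\sigma)=\sum_\tau(G(\tau\sigma)-G(\sigma))$. The second form shows that $G_{b,t}=e^{t\mathcal L}G_b$ depends only on the restriction of $\sigma$ to $A_b$. It is positive, and it tends to $\E G_b$ as $t\to\infty$.

Let $\Pi_t=\prod_bG_{b,t}^{1/(2\kappa)}$. For a fixed transposition $\tau$, the ratio $G_{b,t}(\sigma\tau)/G_{b,t}(\sigma)$ equals $1$ unless $A_b$ contains one of the two transposed elements. This happens for at most $2\kappa$ values of $b$. By the inequality of arithmetic and geometric means,
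\[
 \frac{d}{dt}\Pi_t(\sigma)=\Pi_t(\sigma)\sum_\tau\frac1{2\kappa}\sum_b\left(\frac{G_{b,t}(\sigma\tau)}{G_{b,t}(\sigma)}-1\right)\ge\sum_\tau\big(\Pi_t(\sigma\tau)-\Pi_t(\sigma)\big).
\]
The right-hand side has mean zero. So $\E\Pi_t$ is nondecreasing, and comparing $t=0$ with $t\to\infty$ gives \eqref{eq:bl}.

Now take $G_b=\exp(2\kappa u(f_b-\E f_b))$ for $u\in\R$. Hoeffding's lemma gives $\E G_b\le\exp(2\kappa^2u^2)$. By \eqref{eq:bl},
\[
 \E\exp\Big(u\sum_b(f_b-\E f_b)\Big)\le\exp(\kappa qu^2).
\]
Markov's inequality with $u=\pm s/(2\kappa q)$ proves Lemma~\ref{lmm:bl}.\qed

\end{document}
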